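# Universal Distance-Free Muon: Radius Selection without Smoothness Constants or Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-Free Muon (Demidovich et al., 2026) minimizes a smooth star-convex function in an arbitrary norm at the rate $O(LD^2\log T/T)$ without knowing the distance $D$ to a minimizer. It needs the smoothness constant $L$, the horizon $T$, and exact gradients. We remove these requirements and the factor $\log T$. First, a closed-form radius gives the last-iterate bound $12LD^2/(T+1)$ at every $T$, for every momentum parameter. Our main method then replaces $L$ by a scalar test that decides when to double the radius. Suppose the gradient is $\nu$-Hölder and the gradient noise has $p$-th moment at most $\sigma^p$, where $1<p\le2$. Started from any radius $r\le D$, and knowing none of $D,L,\nu$, the method has expected objective gap
$$
O\!\left(\frac{LD^{1+\nu}}{T^\nu}+\sigma D\Big(\frac{\log(eD/r)}{T}\Big)^{(p-1)/p}\right)
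$$
once $T\gtrsim\log(eD/r)$. With exact oracles, the bound holds for the last iterate and $T$ is not an input. The noise term is optimal, including the power of its logarithm. No boundedness of the domain, iterates, gradients, or sublevel sets is assumed.

## 1 Introduction

A normalized optimizer discards the magnitude of the gradient, so the length of its step must come from elsewhere. In practice it comes from a learning-rate sweep. In theory it usually comes from problem constants that the user does not know.

Muon (Jordan et al., 2024) is a prominent example. Its orthogonalized momentum solves a linear minimization problem over the spectral-norm ball. Kovalev (2025) used this observation to analyze Muon with weight decay on star-convex objectives in any norm. He obtained accuracy $\varepsilon$ in $\widetilde O(LD^2/\varepsilon)$ iterations with exact gradients and in $\widetilde O(\varepsilon^{-3})$ iterations with stochastic gradients. Both results set the radius from the distance $D$ to a minimizer.

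Demidovich, Chakraborty, Malinovsky, Nedić, and Richtárik (2026) removed this input in the deterministic case. Their Distance-Free Muon (DF-Muon) minimizes a regularized smoothness majorant along a recentered ray and satisfies
$$
f(x_T)-f^\star=O\!\left(\frac{LD^2\log T}{T}\right). \tag{1}
$$
The majorant contains $L$, and the recentering weight is tuned to $T$. The authors leave stochastic convergence open.

We keep their recentered step and change the radius rule. The main idea is to compare the dual norm of the momentum with an average of the observed linearization errors. When the momentum is large in this comparison, star-convexity shows that the radius is below $2D$, so doubling it is safe. When it is small, the current point is already accurate, even if the radius is far below $D$. The comparison uses no smoothness constant, and noise affects its conclusions only through scalar terms that we can control.

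**Contributions.**

1. **Horizon-Free Muon.** Under the assumptions of (1), an explicit radius gives $f(x_T)-f^\star\le12LD^2/(T+1)$ for all $T\ge1$ (Theorem 3.1). The logarithm, the horizon, the scalar search, and the dependence on the momentum parameter all disappear.

2. **Universal Distance-Free Muon.** Our main result, Theorem 4.1, also removes $L$, adapts to the Hölder exponent, and allows noise of infinite variance. For Lipschitz gradients, finite variance, and $r\le D$, its iteration complexity is
$$
O\!\left(\frac{LD^2}{\varepsilon}+\Big(1+\frac{\sigma^2D^2}{\varepsilon^2}\Big)\log\frac{eD}{r}\right).
$$
The dependence on $\varepsilon$ improves even on the tuned $\widetilde O(\varepsilon^{-3})$ bound. We know of no earlier stochastic star-convex guarantee in arbitrary norms that adapts to both distance and smoothness at only logarithmic cost.

3. **Tightness.** A smooth version of an argument of Carmon and Hinder (2024) shows that the noise term cannot be improved and that the noise level must be supplied (Proposition 5.1).

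With exact oracles, both methods use the Muon direction and return their last iterate. With noise, our main method damps the small singular values of the momentum and returns a randomly selected iterate. The results are theoretical, and we have not optimized the constants.

## 2 Problem Setup and Assumptions

Let $\mathcal E$ be a finite-dimensional inner-product space with Euclidean norm $\|\cdot\|_2$. We minimize a continuously differentiable function $f:\mathcal E\to\mathbb R$ from a starting point $x_0$. The geometry is given by an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Fix $\kappa$ such that
$$
\|x\|_2\le\kappa\|x\|\ \text{ for all }x,\qquad\text{equivalently}\qquad\|g\|_*\le\kappa\|g\|_2\ \text{ for all }g.
$$
For the spectral norm on $d_1\times d_2$ matrices, $\kappa=\sqrt{\min\{d_1,d_2\}}$.

For a momentum $m$ and a threshold $\tau\ge0$, define the direction
$$
s_\tau(m)\in\operatorname*{arg\,min}_{\|s\|\le1}\Big\{\langle m,s\rangle+\frac{\tau}{2\kappa^2}\|s\|_2^2\Big\}. \tag{2}
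$$
Then $s_0(m)$ is the linear-minimization direction, with $\langle m,s_0(m)\rangle=-\|m\|_*$. For $\tau>0$, $s_\tau(m)$ is the Euclidean projection of $-\kappa^2m/\tau$ onto the unit ball of $\|\cdot\|$. In the spectral geometry, a singular value decomposition $m=U\Sigma V^\top$ gives
$$
s_0(m)=-UV^\top,\qquad s_\tau(m)=-U\min\{\kappa^2\Sigma/\tau,I\}V^\top.
$$

**Assumption 2.1 (Hölder smoothness).** There are $L>0$ and $\nu\in(0,1]$ such that $\|\nabla f(y)-\nabla f(x)\|_*\le L\|y-x\|^\nu$ for all $x,y$. Integrating along a segment gives
$$
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac{L}{1+\nu}\|v\|^{1+\nu}. \tag{3}
$$

**Assumption 2.2 (Star-convexity).** Some global minimizer $x^\star$, with value $f^\star$, satisfies $f(x)-f^\star\le\langle\nabla f(x),x-x^\star\rangle$ for all $x$. We write $D:=\|x_0-x^\star\|$.

Our main method also estimates the change in $f$ along a proposed step. We call this estimate a *probe*.

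**Assumption 2.3 (Oracles).** There are $p\in(1,2]$ and $\sigma\ge0$ such that the following hold conditionally on everything preceding the call.

- A gradient call at $x$ returns $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E(\kappa\|g-\nabla f(x)\|_2)^p\le\sigma^p$.
- A probe at $(x,v)$ returns a number $\delta$ whose mean $\bar\delta$ satisfies
$$
f(x+v)-f(x)\le\bar\delta\le\langle\nabla f(x),v\rangle+L\|v\|^{1+\nu},\qquad\mathbb E|\delta-\bar\delta|^p\le\sigma^p\|v\|^p. \tag{4}
$$

For $p=2$, the gradient condition is that of Kovalev (2025), with the norm-equivalence factor absorbed into $\sigma$. There are three standard ways to obtain a probe from one fresh sample.

**(P1) Loss differences.** Suppose $f=\mathbb EF(\cdot,\omega)$, each $F(\cdot,\omega)$ is continuously differentiable, and $g=\nabla F(x,\omega)$. Take $\delta=F(x+v,\omega')-F(x,\omega')$, which costs two forward passes on one minibatch. The first part of (4) follows from (3). The second follows from Jensen's inequality and
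$$
\delta-\bar\delta=\int_0^1\langle\nabla F(x+av,\omega')-\nabla f(x+av),v\rangle\,da.
$$

**(P2) Gradients only, with $L$ and $\nu$ known.** Take $\delta=\langle g',v\rangle+L\|v\|^{1+\nu}$, where $g'$ is a gradient call at $x$.

**(P3) Gradients only, with $f$ convex.** Take $\delta=\langle g',v\rangle$, where $g'$ is a gradient call at $x+v$.

Probes (P1) and (P3) do not use $L$ or $\nu$. They satisfy (4) for every pair $(L,\nu)$ for which Assumption 2.1 holds.

**Assumption map.** Every row concerns star-convex objectives in an arbitrary norm. The last two rows use (P1) and an initial radius $r$.

| Method | Gradient regularity | Oracle | Must know |
|---|---|---|---|
| DF-Muon (Demidovich et al., 2026) | Lipschitz | exact gradients | $L,T$ |
| HF-Muon (Section 3) | Lipschitz | exact gradients | $L$ |
| UDF-Muon (Section 4), $\sigma=0$ | Hölder | exact gradients and values | nothing |
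| UDF-Muon (Section 4), $\sigma>0$ | Hölder | stochastic gradients and values | $\sigma,p,T$ |

## 3 Horizon-Free Muon for Star-Convex Functions

We begin in the setting of (1). HF-Muon uses the recentering weight $2/(k+1)$ and a radius proportional to the dual norm of the momentum. For $\alpha>0$, the momentum becomes the usual exponential average once $k+1\ge2/\alpha$.

**Algorithm 1: Horizon-Free Muon**

*Input:* $x_0$, $L$, and $\alpha\in[0,1]$. Set $m_0=0$ and $q_0=0$. For $k=1,2,\dots$:

1. Set $\beta_k=2/(k+1)$, $\alpha_k=\max\{\alpha,\beta_k\}$, and $g_k=\nabla f(x_{k-1})$.
2. Set $m_k=(1-\alpha_k)m_{k-1}+\alpha_kg_k$ and $q_k=(1-\alpha_k)q_{k-1}+\alpha_k/k$.
3. Set $R_k=\|m_k\|_*/(12Lq_k)$.
4. Set $x_k=x_0+(1-\beta_k)(x_{k-1}-x_0)+\beta_kR_k\,s_0(m_k)$.

**Theorem 3.1 (Last-iterate rate for Horizon-Free Muon).** *Under Assumption 2.1 with $\nu=1$ and Assumption 2.2, Algorithm 1 satisfies*
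$$
f(x_T)-f^\star\le\frac{12LD^2}{T+1}\qquad\text{for all }T\ge1\text{ and all }\alpha\in[0,1].
$$

The proof is in Appendix A. It treats the momentum as a discounted sum of linear losses and never estimates $\|g_k-m_k\|_*$. This is why the bound does not depend on $\alpha$.

The radius still contains $L$. The next method replaces it by measured quantities.

## 4 Universal Distance-Free Muon for Star-Convex Functions

UDF-Muon runs in stages $j=1,2,\dots$. Stage $j$ uses the radius $R_j=2^{j-1}r$ and has its own iteration counter $t$.

**Direction and recentered step.** With $\beta=2/(t+1)$, the method updates the momentum with weight $\beta$ and proposes the step
$$
v=\beta\big(R_js_\tau(m)-(x-x_0)\big).
$$

**Radius test.** A scalar $e$ accumulates the observed linearization errors $\delta-\langle g,v\rangle$, divided by the radius and discounted like the momentum. An iteration *passes* if
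$$
\|m\|_*\le2(e+\tau). \tag{5}
$$
Otherwise it *fails*: the step is discarded and the radius is doubled.

**Noise threshold.** The same $\tau$ appears in the direction and in the test. Set
$$
\vartheta=\frac{p-1}{p},\qquad\lambda_j=\frac Tj,\qquad c_p=16\Big(\frac{18}{p-1}\Big)^{1/p},\qquad\tau_{j,t}=c_p\,\sigma\lambda_j^{-\vartheta}\Big(1+\frac{\lambda_j}{t+1}\Big). \tag{6}
$$
If $\sigma=0$, then $\tau_{j,t}=0$. The direction is then exactly Muon's, and the iterates depend on neither $p$ nor $T$.

**Algorithm 2: Universal Distance-Free Muon**

*Input:* $x_0$, $r>0$, $\sigma$, $p$, and $T$. Set $x=x_0$, $m=0$, $e=0$, and $j=t=1$. Repeat $T$ times:

1. Set $\beta\leftarrow2/(t+1)$ and $\tau\leftarrow\tau_{j,t}$.
2. Obtain a gradient $g$ at $x$ and set $m\leftarrow(1-\beta)m+\beta g$.
3. Set $v\leftarrow\beta(R_js_\tau(m)-(x-x_0))$.
4. Obtain a probe $\delta$ at $(x,v)$ and set $e\leftarrow(1-\beta)e+(\delta-\langle g,v\rangle)/R_j$.
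5. If $\sigma=0$ and $\delta>0$, set $x^+\leftarrow x$. Otherwise set $x^+\leftarrow x+v$.
6. If (5) holds, set $x\leftarrow x^+$ and $t\leftarrow t+1$. Otherwise set $j\leftarrow j+1$ and $t\leftarrow1$.

*Output for $\sigma=0$:* the final value $x_T$ of $x$.

*Output for $\sigma>0$:* let $n_j$ be the number of passing iterations in stage $j$, let $\hat x_j$ be the value of $x$ when that stage ends, and let $n=\sum_jn_j$. If $n\ge T/2$, return $\hat x=\hat x_j$ with probability $n_j/n$. Otherwise return $\hat x=x_0$.

Since $\beta=1$ at $t=1$, each stage overwrites $m$ and $e$. The random output can be maintained by reservoir sampling with one extra stored vector.

**Theorem 4.1 (Convergence of Universal Distance-Free Muon).** *Let Assumptions 2.1–2.3 hold. For any $r>0$, put*
$$
\bar D=\max\{D,r\},\qquad\ell=\lceil\log_2(\bar D/r)\rceil+2.
$$

*(a) If $\sigma=0$, all iterates stay within distance $4\bar D$ of $x_0$, and for every $T\ge\ell$,*
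$$
f(x_T)-f^\star\le\frac{512\,L\bar D^{1+\nu}}{(T-\ell+1)^\nu}.
$$

*(b) If $\sigma>0$ and $T\ge4\ell$, then*
$$
\mathbb Ef(\hat x)-f^\star\le C\,\frac{L\bar D^{1+\nu}}{T^\nu}+C_p\,\sigma\bar D\Big(\frac\ell T\Big)^{(p-1)/p},
$$
*where $C$ is an absolute constant and $C_p$ depends only on $p$.*

The proof is in Appendix B. The user should choose $r$ small. Underestimating $D$ costs only $\ell$ extra iterations in part (a), and it does not affect the smoothness term in part (b). With (P1) or (P3), one run satisfies the bound for all valid pairs $(L,\nu)$ at once. With (P2), the theorem is a stochastic extension of (1) that uses gradients only.

The horizon can also be removed in part (b). Run the method with budgets $1,2,4,\dots$ and report the output of the latest completed run. After $T$ iterations in total, that run had budget greater than $T/4$. Hence (b) holds for every $T\ge16\ell$, with larger constants.

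## 5 Tightness of the Guarantees

For $\nu=1$, the smoothness term is optimal up to a logarithm in Muon's geometry. Diakonikolas and Guzmán (2020) consider unconstrained smooth convex minimization in the spectral norm on $d\times d$ matrices, with $d$ a sufficiently large polynomial in $LD^2/\varepsilon$. They show that randomized methods need $\Omega(LD^2/(\varepsilon\log d))$ local oracle calls.

For the noise term we use two quadratic problems on $\mathbb R$, with $x_0=0$ and $\kappa=1$. Fix a sample budget $N$, a noise level $\sigma>0$, and $D>r>0$ such that $b:=\frac14\log_2(D/r)\le N/2$. Put
$$
q=\frac bN,\qquad\mu=\frac\sigma2q^\vartheta,\qquad L=\frac\mu D,\qquad F(x,\omega)=\frac L2(x-D)^2+\omega x.
$$
In problem A, $\omega=\mu/q$ with probability $q$ and $\omega=0$ otherwise. Its minimizer is $0$. In problem B, $\omega=0$ always. Its minimizer is $D$.

**Proposition 5.1 (Cost of an unknown distance).** *Both problems satisfy Assumptions 2.1–2.3 with $\nu=1$ and probe (P1). Consider any randomized method that draws at most $N$ samples and may inspect each sampled function completely. Let $G_{\rm A}$ and $G_{\rm B}$ be its expected gaps. If, for some $K\ge1$,*
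$$
G_{\rm A}\le K\Big(\frac{Lr^2}{N}+\frac{\sigma r}{N^\vartheta}\Big)\qquad\text{and}\qquad\frac Dr\ge(48K)^2,
$$
*then*
$$
G_{\rm B}\ge\frac{\sigma D}{32}\Big(\frac{\log_2(D/r)}{4N}\Big)^{(p-1)/p}=\frac{LD^2}{16}.
$$

The proof is in Appendix C. The hypothesis on $G_{\rm A}$ is the guarantee of Theorem 4.1(b) for a minimizer within distance $r$. The conclusion exceeds $LD^2/N$ by the factor $N/16$, so for large $N$ it must be covered by the noise term. That term therefore needs the factor $\ell^{(p-1)/p}$. Moreover, problem B is noiseless. A method that is not told $\sigma$ thus cannot satisfy both parts of Theorem 4.1.

## 6 Related Work

**Star-convex guarantees for Muon.** The closest work is Demidovich et al. (2026), from which we take the problem and the step recentered at $x_0$. That step builds on the weight-decay method of Kovalev (2025). Qian and Richtárik (2026) extend the star-convex analysis to inexact linear minimization. Their deterministic rate is $O(\log T/T)$, under a parameter condition involving the norm of a minimizer. Malinovsky et al. (2026) extend Kovalev's analysis to Byzantine-robust training.

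**Conditional gradients and online learning.** Lemma A.1 is a discounted form of the be-the-leader inequality of Kalai and Vempala (2005). Conditional gradient methods with averaged gradients appear in Lan (2013) and Li et al. (2021). Nesterov (2018) analyzes conditional gradients under Hölder smoothness on a known bounded set. Querying gradients at the averaged point follows Nesterov and Shikhman (2015) and Cutkosky (2019). The direction (2) is a dual-averaging step (Nesterov, 2009), and smoothed orthogonalization is also used by Jiang et al. (2026). Our additions are the test (5) and its analysis without convexity or light tails.

**Adaptation to distance and smoothness.** Raising a scale after an observable test is an established idea. It underlies reward doubling (Streeter and McMahan, 2012), staged conditional gradients (Harchaoui et al., 2015), D-Adaptation (Defazio and Mishchenko, 2023), and the guess-and-check scheme of Lan et al. (2023). Yang and Yang (2026) extend the last of these to deterministic convex gradient minimization in $\ell_p$ spaces with $1<p<\infty$. Rodomanov et al. (2024) use observed linearization errors to adapt to Hölder smoothness when the diameter is known.

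For convex Euclidean problems, Kreisler et al. (2024) and Zhao et al. (2026) adapt to both distance and smoothness under noise. The limits of such adaptation were established by Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024). Proposition 5.1 carries their reasoning over to our oracle model.

**Acceleration.** Faster smoothness terms are possible for star-convex functions in Euclidean geometry (Hinder et al., 2020) and with a suitable mirror map (Lezane et al., 2024). We do not improve those rates. Our smoothness term has the same constant in every norm, and Section 5 rules out acceleration in that generality.

## 7 Conclusion

Distance-free convergence of Muon-type methods on star-convex objectives needs neither a factor $\log T$ nor a prescribed horizon. Given loss differences, it does not need a smoothness constant either. Under noise, an unknown distance multiplies only the statistical term, by an unavoidable factor of order $\log^{(p-1)/p}(eD/r)$. We leave open whether the same stochastic bound holds for the last iterate, or with the undamped direction $s_0$.

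## Appendix A: Proofs for Horizon-Free Muon

In Appendices A and B we write
$$
u^\star=x^\star-x_0,\qquad\Delta(x)=f(x)-f^\star,\qquad W_k=\frac{k(k+1)}2,\qquad\beta_k=\frac2{k+1}.
$$
Thus $W_k\beta_k=k$ and $W_k(1-\beta_k)=W_{k-1}$.

### A.1 A leader inequality with forgetting

**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_T$ be real functions on a set. Define $\Lambda_1=\varphi_1$ and $\Lambda_k=\gamma_k\Lambda_{k-1}+\varphi_k$, where $\gamma_k\in[0,1]$. If $z_k$ minimizes $\Lambda_k$ for each $k$, then $\sum_k\varphi_k(z_k)\le\sum_k\varphi_k(u)$ for every $u$ in the set.*

*Proof.* Let $G_k=\Lambda_k(u)-\Lambda_k(z_k)\ge0$. Then $\varphi_1(z_1)-\varphi_1(u)=-G_1$. For $k\ge2$,
$$
\varphi_k(z_k)-\varphi_k(u)=-G_k+\gamma_k\big(\Lambda_{k-1}(u)-\Lambda_{k-1}(z_k)\big)\le-G_k+\gamma_kG_{k-1}\le-G_k+G_{k-1}.
$$
The sum over $k$ is at most $-G_T\le0$. ∎

### A.2 Proof of Theorem 3.1

Put $y_k=x_k-x_0$ and $z_k=R_ks_0(m_k)$, so that $y_k-y_{k-1}=\beta_k(z_k-y_{k-1})$. By (3) and $W_k\beta_k^2\le2$,
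$$
W_k\Delta(x_k)\le W_k\Delta(x_{k-1})+k\langle g_k,z_k-y_{k-1}\rangle+L\|z_k-y_{k-1}\|^2.
$$
Write $W_k=W_{k-1}+k$ on the right, and use $\Delta(x_{k-1})\le\langle g_k,y_{k-1}-u^\star\rangle$. Summing gives
$$
W_T\Delta(x_T)\le\sum_{k=1}^Tk\langle g_k,z_k-u^\star\rangle+L\sum_{k=1}^T\|z_k-y_{k-1}\|^2. \tag{7}
$$

We have $y_0=0$ and $y_k=W_k^{-1}\sum_{i\le k}iz_i$. Jensen's inequality and $\sum_{k\ge i}W_k^{-1}=2/i$ give $\sum_{k\le T}\|y_k\|^2\le2\sum_{k\le T}\|z_k\|^2$. Hence the last sum in (7) is at most $6\sum_{k\le T}\|z_k\|^2$. With $\varphi_k(z)=k\langle g_k,z\rangle+6L\|z\|^2$, we obtain
$$
W_T\Delta(x_T)\le\sum_{k=1}^T\big(\varphi_k(z_k)-\varphi_k(u^\star)\big)+6LTD^2. \tag{8}
$$

Let $H_k=k/\alpha_k$ and $\Lambda_k(z)=H_k(\langle m_k,z\rangle+6Lq_k\|z\|^2)$. Minimizing first over the direction of $z$ and then over its norm shows that $z_k$ minimizes $\Lambda_k$ on $\mathcal E$. The updates of $m_k$ and $q_k$ give $\Lambda_1=\varphi_1$ and
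$$
\Lambda_k=\gamma_k\Lambda_{k-1}+\varphi_k,\qquad\gamma_k=\frac{H_k-k}{H_{k-1}}\ge0.
$$

It remains to check that $\gamma_k\le1$. If $\alpha\le\beta_{k-1}$, then $H_k-k\le W_k-k=W_{k-1}=H_{k-1}$. If $\alpha>\beta_{k-1}=2/k$, then $H_k-k=k(1-\alpha)/\alpha\le(k-1)/\alpha=H_{k-1}$.

By Lemma A.1, the sum in (8) is nonpositive. Dividing by $W_T$ proves the theorem. ∎

## Appendix B: Proofs for Universal Distance-Free Muon

Fix a stage $j$. Let $N_j$ be the number of iterations it executes, including a failing one, with $N_j=0$ if the stage is never reached. Then $\sum_jN_j=T$. Put
$$
\bar N_j=\mathbb EN_j,\qquad\pi_j=\mathbb P(N_j\ge1),\qquad\rho_j=\max\{2D,R_j\}.
$$
The definition of $\ell$ gives $2\bar D\le R_\ell<4\bar D$. Therefore
$$
\rho_j\le4\bar D\quad(j\le\ell),\qquad\rho_{\ell+i}=R_{\ell+i}\le4\bar D\,2^i\quad(i\ge0). \tag{9}
$$
Within the stage we drop the index $j$ from $R_j$, $\rho_j$, and $\lambda_j$.

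For $t\le N_j$, let $w_t$ be the value of $x$ at the start of local iteration $t$. Let $g_t,m_t,v_t,\delta_t,e_t$ be the quantities computed there, and let $s_t=s_{\tau_{j,t}}(m_t)$. We write $w_{t+1}$ for the candidate $x^+$, even when the iteration fails. In particular, $\hat x_j=w_{n_j+1}$.

Put $y_t=w_t-x_0$. The radii increase, and each step forms a convex combination with a point of the ball of radius $R$ around $x_0$. By induction,
$$
\|y_t\|\le R,\qquad W_tv_t=t(Rs_t-y_t),\qquad\|v_t\|\le2\beta_tR. \tag{10}
$$

Multiplying the recursions by $W_t$ gives
$$
M_t:=W_tm_t=\sum_{i\le t}ig_i,\qquad E_t:=W_te_t=\frac1R\sum_{i\le t}W_i\big(\delta_i-\langle g_i,v_i\rangle\big).
$$
We also set
$$
h_t:=W_t\tau_{j,t}=\frac{c_p}2\sigma\lambda^{-\vartheta}\,t(t+1+\lambda).
$$
This sequence is nondecreasing, with $h_0=0$. The test (5) reads $\|M_t\|_*\le2(E_t+h_t)$.

Finally, let $\xi_t=g_t-\nabla f(w_t)$, $\zeta_t=\delta_t-\bar\delta_t$, and
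$$
Z_t=-\sum_{i\le\min\{t,N_j\}}\big(i\langle\xi_i,y_i-u^\star\rangle+W_i\zeta_i\big).
$$
Both $y_t$ and the event $\{N_j\ge t\}$ are determined before local iteration $t$, so $Z_t$ is a martingale. By Assumption 2.3, (10), and Minkowski's inequality, its $t$-th increment has conditional $L^p$ norm at most
$$
\big(t\sigma(R+D)+2t\sigma R\big)\mathbf 1_{\{N_j\ge t\}}\le4t\sigma\rho\,\mathbf 1_{\{N_j\ge t\}}. \tag{11}
$$

### B.1 A maximal inequality

The following is a standard combination of the Hájek–Rényi–Chow and von Bahr–Esseen inequalities.

**Lemma B.1.** *Let $(S_t)_{0\le t\le T}$ be a real martingale in $L^p$ with $S_0=0$, where $1<p\le2$. For constants $0<a_1\le\dots\le a_T$,*
$$
\mathbb P\big(\exists t\ge1:\ |S_t|\ge a_t\big)\le2\sum_{t=1}^T\frac{\mathbb E|S_t-S_{t-1}|^p}{a_t^p}.
$$

*Proof.* The map $x\mapsto|x|^{p-1}\operatorname{sgn}x$ is $(p-1)$-Hölder with constant $2$. Hence
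$$
|x+y|^p\le|x|^p+p|x|^{p-1}\operatorname{sgn}(x)\,y+2|y|^p.
$$
Since $a_t$ is nondecreasing, $|S_t/a_t|^p-2\sum_{i\le t}|(S_i-S_{i-1})/a_i|^p$ is a supermartingale starting at zero. Stop it at the first $t$ with $|S_t|\ge a_t$, or at $T$ if there is none, and take expectations. ∎

### B.2 The gap inequality

**Lemma B.2.** *For every $1\le t\le N_j$,*
$$
W_t\Delta(w_{t+1})\le(D-R)\|M_t\|_*+R\big(E_t+h_t/2\big)+Z_t. \tag{12}
$$

*Proof.* We have $f(w_{i+1})-f(w_i)\le\bar\delta_i$. When $w_{i+1}=w_i+v_i$, this is (4). In the other case $\sigma=0$, the left side is zero, and $\bar\delta_i=\delta_i>0$. Star-convexity and (10) now give
$$
\begin{aligned}
W_i\Delta(w_{i+1})-W_{i-1}\Delta(w_i)
&\le i\langle\nabla f(w_i),y_i-u^\star\rangle+W_i\bar\delta_i\\
&=i\langle g_i,y_i-u^\star\rangle+W_i\delta_i+Z_i-Z_{i-1}\\
&=i\langle g_i,Rs_i-u^\star\rangle+R(E_i-E_{i-1})+Z_i-Z_{i-1}.
\end{aligned}
$$
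Summing over $i\le t$, with $W_0=0$, yields
$$
W_t\Delta(w_{t+1})\le R\sum_{i\le t}i\langle g_i,s_i\rangle+D\|M_t\|_*+RE_t+Z_t. \tag{13}
$$

Let $\psi(s)=\|s\|_2^2/(2\kappa^2)$, which lies in $[0,1/2]$ on the unit ball. By (2), $s_i$ minimizes $\langle M_i,s\rangle+h_i\psi(s)$ on that ball. Apply Lemma A.1 with $\gamma_i=1$, with $\varphi_i(s)=i\langle g_i,s\rangle+(h_i-h_{i-1})\psi(s)$, and with $u=s_0(M_t)$. Dropping the nonnegative terms $(h_i-h_{i-1})\psi(s_i)$ gives
$$
\sum_{i\le t}i\langle g_i,s_i\rangle\le-\|M_t\|_*+h_t/2.
$$
Substituting this into (13) proves (12). ∎

### B.3 Large radii are rarely doubled

**Lemma B.3.** *If $\sigma=0$, no iteration of stage $\ell$ fails. If $\sigma>0$, then $\pi_{\ell+i}\le9^{-i}$ for all $i\ge0$.*

*Proof.* Let $j\ge\ell$, so that $\rho=R\ge2D$. If iteration $t$ fails, then $\|M_t\|_*>2(E_t+h_t)$, and (12) gives
$$
0\le-\tfrac R2\|M_t\|_*+R(E_t+h_t/2)+Z_t<Z_t-Rh_t/2.
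$$
For $\sigma=0$ this is impossible, since $Z_t=h_t=0$.

For $\sigma>0$, condition on the history at the start of stage $j$. Apply Lemma B.1 with $a_t=Rh_t/2$ and use (11). Since $p\vartheta=p-1$, the probability that the stage contains a failure is at most
$$
2\sum_{t\ge1}\Big(\frac{8t\sigma}{h_t}\Big)^p
=2\Big(\frac{16}{c_p}\Big)^p\lambda^{p-1}\sum_{t\ge1}(t+1+\lambda)^{-p}
\le\frac2{p-1}\Big(\frac{16}{c_p}\Big)^p=\frac19.
$$
Thus $\pi_{j+1}\le\pi_j/9$ for all $j\ge\ell$. ∎

### B.4 A passed test certifies accuracy

The next lemma holds for every radius, including $R\ll D$.

**Lemma B.4.** *There is a random variable $U_j\ge0$, equal to zero if $\sigma=0$, such that whenever $n_j\ge1$,*
$$
n_j\Delta(\hat x_j)\le16L\rho_jR_j^\nu n_j^{1-\nu}+U_j. \tag{14}
$$
*Moreover, for a constant $C'_p$ depending only on $p$,*
$$
\mathbb EU_j\le C'_p\,\sigma\rho_j\Big(\bar N_j\lambda_j^{-\vartheta}+\pi_j\lambda_j^{1/p}+\bar N_j^{1/p}\Big). \tag{15}
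$$

*Proof.* Suppose iteration $t$ passes, so that $0\le\|M_t\|_*\le2(E_t+h_t)$. Since $2(D-R)_++R\le\rho$, inequality (12) gives
$$
W_t\Delta(w_{t+1})\le\rho(E_t+h_t)+Z_t. \tag{16}
$$

We next bound $E_t$. By (10), $W_i\|v_i\|/R\le2i$ and $\|v_i\|\le4R/i$. The upper bound on $\bar\delta_i$ in (4) therefore gives
$$
E_i-E_{i-1}\le8LR^\nu i^{1-\nu}-i\langle\xi_i,s_i-y_i/R\rangle+W_i\zeta_i/R. \tag{17}
$$
If $\sigma=0$, then $E_t\le8LR^\nu t^{2-\nu}$. Multiplying (16) by $t/W_t\le2/t$ at $t=n_j$ proves (14) with $U_j=0$.

Now let $\sigma>0$. The direction $s_i$ depends on $\xi_i$, so we compare it with
$$
\bar s_i=s_{h_i}\big(M_{i-1}+i\nabla f(w_i)\big),
$$
which is determined before iteration $i$. Put $X_i=\kappa\|\xi_i\|_2$. We have $s_i=s_{h_i}(M_i)$, and Euclidean projection is nonexpansive. Hence $\|s_i-\bar s_i\|_2\le\kappa\min\{2,iX_i/h_i\}$. Using $\min\{2,a\}\le2a^{p-1}$ for $a\ge0$ and $i/h_i\le\lambda^{-1/p}/\sigma$, we get
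$$
|\langle\xi_i,s_i-\bar s_i\rangle|\le2\sigma^{1-p}\lambda^{-\vartheta}X_i^p.
$$

Define
$$
A=2\sigma^{1-p}\lambda^{-\vartheta}\sum_{i\le N_j}X_i^p,\qquad
Y_t=\sum_{i\le\min\{t,N_j\}}\big(-i\langle\xi_i,\bar s_i-y_i/R\rangle+W_i\zeta_i/R\big).
$$
Summing (17) gives $E_t\le8LR^\nu t^{2-\nu}+tA+Y_t$. Also,
$$
\frac{2h_t}{t+1}\le c_p\sigma\big(t\lambda^{-\vartheta}+\lambda^{1/p}\big).
$$
Multiplying (16) by $t/W_t=2/(t+1)$ at $t=n_j\le N_j$ proves (14) with
$$
U_j=2\rho A+c_p\sigma\rho\big(N_j\lambda^{-\vartheta}+\lambda^{1/p}\mathbf 1_{\{N_j\ge1\}}\big)+2V,\qquad V=\max_{1\le t\le T}\frac{|\rho Y_t+Z_t|}{t}.
$$
We take a maximum in $V$ because $n_j$ need not be a stopping time.

It remains to bound the expectations. The event $\{N_j\ge i\}$ is determined before iteration $i$, so $\mathbb EA\le2\sigma\lambda^{-\vartheta}\bar N_j$. The process $Y_t$ is a martingale whose $t$-th increment has conditional $L^p$ norm at most $4t\sigma\mathbf 1_{\{N_j\ge t\}}$. By (11), the corresponding bound for $\rho Y_t+Z_t$ is $8t\sigma\rho\mathbf 1_{\{N_j\ge t\}}$. For $u>0$, Lemma B.1 with $a_t=ut$ gives
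$$
\mathbb P(V\ge u)\le\min\big\{1,\ 2(8\sigma\rho)^p\bar N_ju^{-p}\big\}.
$$
Integrating over $u$ yields $\mathbb EV\le\frac p{p-1}\,8\sigma\rho\,(2\bar N_j)^{1/p}$. This proves (15). ∎

### B.5 Proof of Theorem 4.1

Let $J$ be the last stage that executes an iteration. Hölder's inequality and the doubling of the radii give
$$
\sum_{j:\,n_j\ge1}R_j^\nu n_j^{1-\nu}\le\Big(\sum_{j\le J}R_j\Big)^\nu n^{1-\nu}\le2\rho_J^\nu n^{1-\nu}.
$$
Summing (14), we find that whenever $n\ge1$,
$$
\sum_{j\le J}\frac{n_j}n\Delta(\hat x_j)\le\frac{32L\rho_J^{1+\nu}}{n^\nu}+\frac1n\sum_jU_j. \tag{18}
$$

**Part (a).** Lemma B.3 gives $J\le\ell$ and shows that at most $\ell-1$ iterations fail. Thus $n\ge T-\ell+1$. By (9) and (10), $\rho_J\le4\bar D$ and the iterates stay within distance $4\bar D$ of $x_0$.

The iterate moves only when $\delta\le0$, so $f$ never increases, by (4). Hence $\Delta(x_T)\le\Delta(\hat x_j)$ for every $j\le J$. The claim follows from (18), since $U_j=0$ and $32\cdot4^{1+\nu}\le512$.

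**Part (b).** The output rule and (18) give
$$
\mathbb E\Delta(\hat x)\le\frac{64L\,\mathbb E\rho_J^{1+\nu}}{T^\nu}+\frac2T\sum_j\mathbb EU_j+\Delta(x_0)\,\mathbb P(n<T/2). \tag{19}
$$

For the first term, (9) and Lemma B.3 imply
$$
\mathbb E\rho_J^{1+\nu}\le\sum_{i\ge0}(4\bar D\,2^i)^{1+\nu}9^{-i}\le16\bar D^{1+\nu}\sum_{i\ge0}(4/9)^i\le29\bar D^{1+\nu}.
$$

For the second term, put $Q=T^{1/p}\ell^\vartheta$. Since $\sum_j\bar N_j=T$, the stages $j\le\ell$ satisfy
$$
\sum_{j\le\ell}\bar N_j\lambda_j^{-\vartheta}\le Q,\qquad
\sum_{j\le\ell}\lambda_j^{1/p}=T^{1/p}\sum_{j\le\ell}j^{-1/p}\le\frac Q\vartheta,\qquad
\sum_{j\le\ell}\bar N_j^{1/p}\le Q.
$$
The last bound is Hölder's inequality.

For $j=\ell+i$ with $i\ge1$, we have $\pi_j\le9^{-i}$ and $\bar N_j\le T9^{-i}$. Also $j^\vartheta\le(1+i)\ell^\vartheta\le3^i\ell^\vartheta$, and $9^{-i/p}\le3^{-i}$ because $p\le2$. Each of the three terms in parentheses in (15) is therefore at most $3^{-i}Q$. Combining these bounds with (9),
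$$
\sum_j\mathbb EU_j\le4C'_p\sigma\bar DQ\Big(2+\frac1\vartheta+3\sum_{i\ge1}(2/3)^i\Big)=4C'_p\Big(8+\frac1\vartheta\Big)\sigma\bar DQ.
$$
Since $Q/T=(\ell/T)^\vartheta$, this gives the stated noise term.

For the third term, $n<T/2$ means that more than $T/2$ iterations fail. Each stage contains at most one failure, so $J>T/2\ge\ell+T/4$. By Lemma B.3, this event has probability at most $9^{-T/4}\le1/T\le T^{-\nu}$. Finally, $\nabla f(x^\star)=0$ and (3) give $\Delta(x_0)\le LD^{1+\nu}$.

Substituting the three estimates into (19) completes the proof. ∎

## Appendix C: Proof of Proposition 5.1

In problem A, $\mathbb E\omega=\mu=LD$. The objective gaps of the two problems are therefore $Lx^2/2$ and $L(x-D)^2/2$. Both are convex and $L$-smooth. Problem B has no noise. In problem A, the gradient noise satisfies
$$
\mathbb E|\omega-\mu|^p\le\mu^p+q(\mu/q)^p\le2\mu^pq^{1-p}=2^{1-p}\sigma^p\le\sigma^p.
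$$

Let $P$ be the probability that the output is at least $D/2$ on problem B. Then $G_{\rm B}\ge(1-P)\mu D/8$.

On problem A, draw all $N$ samples in advance. Since $q\le1/2$, they all equal zero with probability
$$
(1-q)^N\ge4^{-qN}=4^{-b}=\sqrt{r/D}.
$$
On this event the method behaves exactly as on problem B. Hence $G_{\rm A}\ge\sqrt{r/D}\,P\mu D/8$, and so
$$
\sqrt{D/r}\,G_{\rm A}+G_{\rm B}\ge\frac{\mu D}8. \tag{20}
$$

The hypothesis on $D/r$ gives $b\ge1$, so $\sigma N^{-\vartheta}\le2\mu$. Also $Lr^2/N\le\mu r$. Thus $G_{\rm A}\le3K\mu r$, and
$$
\sqrt{D/r}\,G_{\rm A}\le3K\mu D\sqrt{r/D}\le\frac{\mu D}{16}.
$$
By (20), $G_{\rm B}\ge\mu D/16$, which is the stated bound. ∎
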